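# TOUGHNESS THRESHOLDS FOR LINE RESTORATION WITH UNIFORM COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study line restoration on a complete graph with $n$ nodes and unit costs, where every node meets a protected edge and every protected edge carries $r$ units of traffic. The spare capacity is then at least the Gomory–Hu bound $nr/2$. We ask how tough the graph $H$ of unprotected edges must be for this bound to be attained. With integer capacities and $r>420$, toughness $2+736/(r-420)$ guarantees a solution of cost $\lceil nr/2\rceil$, which can be found in polynomial time. The term $2$ and the order $1/r$ are best possible whenever $4$ does not divide $r$. With fractional capacities, toughness $5/3$ suffices and no value below $13/8$ does. Equivalently, the toughness threshold for fractional Hamiltonicity lies in $[13/8,\,5/3]$.

**Keywords:** Network synthesis, line restoration, toughness, subtour polytope, iterative rounding.

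## RÉSUMÉ

Nous étudions le rétablissement du service dans un graphe complet à coûts unitaires, où chaque sommet est incident à une arête protégée et où les demandes valent toutes $r$. Pour des capacités entières et $r>420$, la borne $\lceil nr/2\rceil$ est atteinte dès que le graphe des arêtes non protégées a une ténacité d'au moins $2+736/(r-420)$. Le terme $2$ et l'ordre $1/r$ sont optimaux si $4$ ne divise pas $r$. Pour des capacités continues, le seuil est compris entre $13/8$ et $5/3$.

## 1 Introduction

In network synthesis, capacities are bought so that each of several single commodity flows can be routed on its own. On a complete graph with unit costs, Gomory and Hu [5] showed that the optimal cost is $\frac12\sum_v R_v$, where $R_v$ is the largest requirement at node $v$. Sridhar and Chandrasekaran [13] solved the integer version. In *line restoration*, each flow replaces a failed edge and cannot use that edge. The Gomory–Hu value remains a lower bound, and the basic question is when it is attained.

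Gendreau, Labbé and Wynants [4] studied this question for a uniform requirement $r$. The answer depends on the graph $H$ of edges that need no protection. They showed that a Hamiltonian cycle in $H$ gives an optimal fractional solution, and that for $r=2$ the integer bound is attained exactly when such a cycle exists. Using the Petersen graph, they also showed that Hamiltonicity is no longer necessary for $r=4$.

For every $r\ge2$, attaining the bound forces $H$ to be $1$-tough, so it is natural to look for a converse. Chvátal [2] conjectured that some constant toughness implies Hamiltonicity. The value $2$ was long a candidate, until Bauer, Broersma and Veldman [1] showed that at least $9/4$ is needed. A recent preprint [15] proves the conjecture with the constant $10^{29}$, which yields the integer bound for even $r$ at that toughness. Scheinerman and Ullman [11] showed that fractional Hamiltonicity needs toughness at least $3/2$, and conjectured that $2$ suffices. This follows by combining a reduction of Wang [14] to chordal graphs with the Hamiltonicity of $2$-tough chordal graphs [16]. Hasanvand [6] obtains nearly regular factors in tough graphs, with a connectivity guarantee that is a fraction of the degree. Hershkowitz, Klein and Zenklusen [7] and Kumar and Swamy [9] round fractional networks with a constant additive loss in connectivity, and [9] also controls degrees. The Gomory–Hu bound allows no loss at all.

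In this paper we prove that, for integer capacities and large $r$ not divisible by $4$, the toughness threshold is $2+\Theta(1/r)$. The upper bound holds for every $r>420$ and extends to nearly uniform requirements. In graph terms, every non-complete graph of toughness at least $2+736/(r-420)$ supports a spanning $r$-edge-connected multigraph with only $\lceil nr/2\rceil$ edges. So the constant $2$, which is wrong for Hamiltonian cycles, is correct in the limit. For fractional capacities we narrow the threshold from $[3/2,2]$ to $[13/8,5/3]$, which separates it from the integer threshold.

Section 2 gives the model. Section 3 describes the obstructions to attaining the bound. Section 4 rules them out in tough graphs, first for fractional and then for integral capacities. Section 5 lists the questions that remain.

## 2 Problem description

Let $(N,E)$ be a complete graph with $n$ nodes. Let $\Gamma\subseteq E$ be the set of protected edges, each with a positive integer demand $r_e$. We assume that every node $v$ meets an edge of $\Gamma$, and write $R_v$ for the largest demand at $v$. Let $H=(N,E\setminus\Gamma)$. Note that $H$ is not complete.

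For $S\subseteq N$, let $\delta(S)$ be the set of edges with exactly one end in $S$. We call $S$ *nontrivial* if $2\le|S|\le n-2$. By the max-flow min-cut theorem, line restoration with unit costs is the problem

$$\min \sum_{e\in E}y_e$$

subject to

$$y(\delta(S))-y_e\ \ge\ r_e\qquad S\subset N,\ e\in\Gamma\cap\delta(S),\tag{1}$$

$$y_e\ge0\ \text{ integer},\qquad e\in E.$$

As in [4], $ULR(r)$ denotes the case where all demands equal $r$, and $FULR(r)$ its continuous relaxation. The *degree* $y(\delta(v))$ of each node is at least $R_v$, so the cost is at least $\frac12\sum_vR_v$.

An *$r$-tour* of $H$ is a nonnegative integer vector on $E(H)$ with total $\lceil nr/2\rceil$ in which every cut has capacity at least $r$. All its degrees equal $r$, except for one degree $r+1$ when $nr$ is odd. A $2$-tour is a Hamiltonian cycle. For integers $0\le\Delta<k$, we also consider the system

$$\mathbf{P}(k,\Delta):\qquad x\in\mathbb R_+^{E(H)},\qquad x(\delta(v))=k\ \ (v\in N),\qquad x(\delta(S))\ge k+\Delta\ \ (S\text{ nontrivial}).$$

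The graph $H$ is *fractionally Hamiltonian* if $\mathbf P(2,0)$ has a solution. The next statement is essentially Proposition 8 of [4].

**Proposition 1** *Suppose that $(N,\Gamma)$ is connected. Then $ULR(r)$ has optimal cost $\lceil nr/2\rceil$ if and only if $H$ has an $r$-tour, and $FULR(r)$ has optimal cost $nr/2$ if and only if $H$ is fractionally Hamiltonian.*

**Proof**
A vector supported on $H$ whose cuts are all at least $r$ satisfies (1). Conversely, every cut contains an edge of $\Gamma$, so every cut of a feasible $y$ is at least $r$. For $e\in\Gamma$, both ends of $e$ have degree at least $r+y_e$, so the cost is at least $nr/2+y_e$. A solution attaining the bound therefore vanishes on $\Gamma$. ∎

Let $c(H-X)$ be the number of components of $H-X$. The graph $H$ is *$\tau$-tough* if $|X|\ge\tau\,c(H-X)$ whenever $c(H-X)\ge2$. A non-complete $\tau$-tough graph is $\lceil2\tau\rceil$-connected and has at least $2\tau+2$ nodes.

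Let $t(r)$ be the infimum of the values $\tau$ such that $ULR(r)$ has optimal cost $\lceil nr/2\rceil$ whenever $(N,\Gamma)$ is connected and $H$ is $\tau$-tough. Define $t_F$ in the same way for $FULR(r)$ and the cost $nr/2$. Table 1 collects the bounds proved below.

| Threshold | Lower bound | Upper bound |
|---|---|---|
| $t_F$ | $13/8$ | $5/3$ |
| $t(r)$, $r>420$, $4\nmid r$ | $2+1/(2r)$ | $2+736/(r-420)$ |
| $t(r)$, $r>420$, $4\mid r$ | $13/8$ | $2+736/(r-420)$ |

Table 1: Toughness needed to attain the Gomory–Hu bound.

## 3 Obstructions

We begin with the lower bounds. The construction and the first block are those of Bauer, Broersma and Veldman [1], with one extra node that makes $(N,\Gamma)$ connected. The second block is modelled on their chordal examples. We add the analysis for general and fractional capacities.

**Proposition 2** *Let $r\ge2$. If $4\nmid r$, then $t(r)\ge2+1/(2r)$. In all cases $t(r)\ge13/8$, and $t_F\ge13/8$.*

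**Proof**
A *block* is a $2$-connected graph with two *terminals* $u,v$. Its other nodes are *interior*. Take $m\ge2$ copies of a block, and form a clique on all terminals and one extra node $w$. Add $\ell\ge2$ *hubs*, each adjacent to all other nodes except $w$. Call this graph $H$. Its complement is connected: $w$ misses all hubs and interior nodes, and each terminal misses the interior of another copy.

Let $c(H-X)\ge2$. If $X$ omits a hub, then $w$ is one of exactly two components, and $|X|\ge2m$. Otherwise, all components but at most one lie in the interior of a copy. For both blocks below, the interior is covered by two cliques, so it holds at most two components. By $2$-connectivity, one such component requires two nodes of $X$ in the copy. Suppose that two components require $2\kappa$ nodes, where $\kappa\le2$. With $q\le2m$ interior components in total, $|X|/c(H-X)\ge(\ell+\kappa q)/(1+q)$. So the toughness of $H$ is at least

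$$\min\left\{m,\ \frac{\ell+2\kappa m}{2m+1}\right\}.\tag{2}$$

Now let $y$ be supported on $H$, with all cuts at least $r$. An edge between two nodes of degree $r$ has capacity at most $r/2$, by the cut around the pair.

*First block.* Take a cycle $p_1p_2p_3p_4$. Add $a$ adjacent to $p_1,p_2$, then $u$ adjacent to $p_2,p_3$, then $b$ adjacent to $p_3,p_4$, and $v$ adjacent to $p_4,p_1$. If there are two interior components, one lies in $\{a,p_1,p_2\}$ and the other in $\{b,p_3,p_4\}$. Then $X$ contains two nodes of each of the triangles $\{u,p_2,p_3\}$ and $\{v,p_4,p_1\}$. So $\kappa=2$. Take $m=\ell r+3$, so that (2) tends to $2+1/(2r)$ as $\ell$ grows.

In an $r$-tour $y$, the hubs have total degree at most $\ell r+1$. Hence some copy receives no capacity from the hubs and has all its degrees equal to $r$. In this copy, both block edges at $a$ have capacity $r/2$, and the cut around $\{a,p_1,p_2\}$ gives $y_{p_1p_2}=0$. The same holds for $b,p_3,p_4$. The degrees of the $p_i$ now give $y_{up_2}=y_{up_3}=\alpha$ and $y_{vp_4}=y_{vp_1}=\beta$ for some integers $\alpha,\beta$. Let $I$ be the interior. The cuts around $I$, $I\cup\{u\}$, $I\cup\{v\}$ and $I\cup\{u,v\}$ give, respectively,

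$$2\alpha+2\beta\ge r,\qquad \beta\ge\alpha,\qquad \alpha\ge\beta,\qquad 2\alpha+2\beta\le r.$$

Thus $r=4\alpha$, and there is no $r$-tour when $4\nmid r$.

*Second block.* Take a path $a_1p_1p_2a_2$, join $v$ to $p_1,p_2$, and join $u$ to all five nodes. Two interior components require deleting $u$ and two of $p_1,p_2,v$. So $\kappa=3/2$. Take $m=4\ell+4$, so that (2) tends to $13/8$.

Consider a copy whose degrees all equal $r$, where $y$ may be fractional. Let $h$ be the capacity between its interior $I$ and the hubs, and let $g$ be the capacity from $u$ to the outside of the copy. Since $y_{a_ip_i}\le r/2$, we have $y_{ua_1}+y_{ua_2}\ge r-h$, and hence $g\le h$. The cuts around $I\cup\{u\}$ and $I\cup\{u,v\}$ have total capacity $2h+2g+r\ge2r$. Therefore $h\ge r/4$.

In an $r$-tour or a solution of $\mathbf P(r,0)$, this applies to at least $m-1$ copies. That is impossible, since $(m-1)r/4>\ell r+1$. Proposition 1 completes the proof. ∎

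We next show that every obstruction to $\mathbf P(k,\Delta)$ can be drawn on a tree. We speak of *nodes* of $H$ and *vertices* of the tree. Two sets $A,B$ *cross* if their four *corners* $A\cap B$, $A\setminus B$, $B\setminus A$, $N\setminus(A\cup B)$ are nonempty. We use the standard representation of a cross-free family of cuts by a tree [3]: the nodes are placed at vertices, and each tree edge induces one cut of the family.

**Lemma 1** *Let $n\ge6$ and suppose that $\mathbf P(k,\Delta)$ has no solution. Then there are a tree $T$, a vertex $p_v$ and an integer radius $\rho_v\ge0$ for each node $v$, and numbers $z_e\ge0$ for $e\in E(H)$, such that:*

*(i) $\operatorname{dist}_T(p_u,p_v)\le\rho_u+\rho_v+z_{uv}$ for every $uv\in E(H)$;*

*(ii) every leaf of $T$ holds a node of radius $0$;*

*(iii) $(k+\Delta)\,|E(T)|>k\sum_v\rho_v+\frac{k-\Delta}{2}\sum_ez_e$.*

*If $\Delta=0$, we may take $z=0$.*

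**Proof**
By Farkas' lemma, there are rational numbers $\rho_v$ of either sign, and $\lambda_S\ge0$ for nontrivial $S$, such that

$$\sum_{S:\,uv\in\delta(S)}\lambda_S\le\rho_u+\rho_v\quad(uv\in E(H)),\qquad (k+\Delta)\sum_S\lambda_S>k\sum_v\rho_v .$$

Identify each set with its complement. Keeping $\rho$ and $\sum\lambda_S$ fixed, choose a rational $\lambda$ that minimizes $\sum\lambda_S|S|(n-|S|)$. Moving equal weight from two crossing sets to two opposite corners preserves the inequalities and lowers this sum.

Suppose first that $\Delta>0$. If two crossing sets each have at least three nodes on both sides, then no two adjacent corners are singletons, so two opposite corners are nontrivial. Hence the sets of positive weight with at least three nodes on both sides are cross-free. The remaining sets are pairs $\{u,v\}$. Remove each pair, subtract its weight from $\rho_u$ and $\rho_v$, and let $z_{uv}$ be twice its weight if $uv\in E(H)$. All other $z_e$ are zero.

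If $\Delta=0$, we allow singletons in the minimization. The whole support is then cross-free, and we take $z=0$.

Represent the cross-free family by a tree with edge lengths $\lambda_S$. Then (i) and (iii) hold, with the total length in place of $|E(T)|$. We make two adjustments.

First, if $\rho_v<0$, move $v$ to the tip of a new pendant edge of length $-\rho_v$, and set its radius to $0$. This preserves (i) and (iii).

Second, suppose that all nodes at some leaf have positive radius. Shorten the leaf edge and these radii at the same rate, until a radius vanishes or the edge is contracted. This preserves (i). The leaf holds at least three nodes if $\Delta>0$, and at least one if $\Delta=0$, so (iii) is preserved as well. After finitely many such steps, (ii) holds.

Finally, scale all data to integers and subdivide the tree into edges of length one. ∎

By (iii), $T$ has at least one edge. The *ball* of node $v$ is the subtree formed by the vertices within distance $\rho_v$ of $p_v$. When $z=0$, adjacent nodes have intersecting balls. So $H$ lies inside a chordal graph, as in Wang's reduction [14].

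## 4 Solutions attaining the Gomory–Hu bound

### 4.1 Fractional capacities

There are non-Hamiltonian chordal graphs with toughness arbitrarily close to $7/4$ [1]. To go below this value we work with the balls directly, by an induction on $T$ that uses the following potential.

A *state* is a pair of integers $(a,w)$ with $a\le w\le a+5$. States are ordered coordinatewise. Let $[x]\in\{0,1,2\}$ be the residue of $x$ modulo $3$, and let $B(x)=2x+[x]$. Define

$$P(a,w)=\begin{cases}B(a)+1&\text{if }w=a+5\text{ and }[a]=1,\\ B(a)&\text{otherwise,}\end{cases}$$

$$M(a,w)=\begin{cases}B(w)-13&\text{if }w=a+5\text{ and }[a]=2,\\ B(w)-12&\text{otherwise,}\end{cases}$$

and put $\Theta=P+M$.

**Lemma 2**

*(i) $P$ and $M$ are nondecreasing and vanish at $(0,5)$, and $P(w,w)-M(w,w)=12$.*

*(ii) $\Theta(a,w)\le4a$ and $\Theta(a-3,w-3)=\Theta(a,w)-12$.*

*(iii) If $w_1-a_1\ge w_2-a_2$, then $\Theta(a_1+a_2,\,w_1+a_2)\ge\Theta(a_1,w_1)+\Theta(a_2,w_2)$.*

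**Proof**
The increment $B(x+1)-B(x)$ equals $3,3,0$ for $[x]=0,1,2$. A state strictly above an exceptional state of $P$ has a larger $a$, so $B(a)$ rises by at least $3$. A state strictly below an exceptional state of $M$ has a smaller $w$, so $B(w)$ falls by at least $3$. This proves monotonicity, and the rest of (i) is immediate.

The quantity $4a-\Theta(a,w)$ depends only on $[a]$ and $w-a$, as shown in Table 2.

| $w-a$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $[a]=0$ | 12 | 9 | 6 | 6 | 3 | 0 |
| $[a]=1$ | 10 | 7 | 7 | 4 | 1 | 0 |
| $[a]=2$ | 8 | 8 | 5 | 2 | 2 | 0 |

Table 2: Values of $4a-\Theta(a,w)$.

This gives (ii). Each row is nonincreasing and each column is a subadditive function on $\mathbb Z/3\mathbb Z$, which gives (iii). ∎

**Theorem 1** *If $H$ is $5/3$-tough, then $H$ is fractionally Hamiltonian, and $FULR(r)$ has optimal cost $nr/2$.*

**Proof**
Suppose that $\mathbf P(2,0)$ has no solution. Lemma 1 gives a tree with $z=0$ and $|E(T)|>\sum_v\rho_v$. Root $T$ at a leaf, and call the other leaves *tips*.

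We assemble $T$ from *branches*. A branch is a subtree with a top vertex $o$, together with some of the nodes placed in it. We start from single tips with no nodes, and use three operations:

- *insert* a node placed at $o$;
- *join* two edge-disjoint branches with the same top, before any node at that top is inserted;
- *extend* a branch to the parent of $o$, once it contains everything at or below $o$.

Fix a branch. The *reach* of its node $v$ is $\rho_v-\operatorname{dist}(p_v,o)$. For $s\ge1$, an *$s$-cut* is a possibly empty set $C$ of edges of the branch whose lower ends are at distance at least $s$ from $o$. A node of the branch is *charged* if its ball contains an edge of $C$ or its reach is at least $s$. Let $\mu_s(C)$ be the number of charged nodes.

After deleting $C$ from the branch, let $q^+(C)$ count the components containing a tip, and let $q(C)$ count those among them that avoid $o$. Maximizing over $s$-cuts, set

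$$a_s=\max\,\{5q(C)-3\mu_s(C)\},\qquad w_s=\max\,\{5q^+(C)-3\mu_s(C)\}.$$

Then $\sigma_s=(a_s,w_s)$ is a state, equal to $(0,5)$ for large $s$. We claim that every branch satisfies

$$12\,\big(\text{number of edges}-\text{sum of radii}\big)\ \le\ \sum_{s\ge1}\Theta(\sigma_s).\tag{3}$$

For a single tip with no nodes, both sides are zero.

*Insertion.* A new node of radius $\rho$ is always charged when $s\le\rho$, and never when $s>\rho$. By Lemma 2(ii), both sides of (3) fall by $12\rho$.

*Joining.* Take the union of an $s$-cut from each branch. If the ball of a node in one branch contains a cut edge of the other, its reach is at least $s$, so it is already charged. Thus, if the two states at $s$ are $(a,w)$ and $(a',w')$, the new state is at least $(a+a',w+a')$ and at least $(a+a',a+w')$. Lemma 2(iii) and monotonicity preserve (3).

*Extension.* Let $\sigma'_s$ be the new states. An old $(s+1)$-cut is a new $s$-cut with the same charges. For $s\ge2$, an old $(s-1)$-cut is a new $s$-cut with no additional charges. Finally, adding the new edge to an old $1$-cut creates no additional charge, and turns $q^+$ into $q$. Hence

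$$\sigma'_s\ge\sigma_{s+1}\ \ (s\ge1),\qquad \sigma'_s\ge\sigma_{s-1}\ \ (s\ge2),\qquad \sigma'_1\ge(w_1,w_1).$$

Apply the first inequality to $M$ and the other two to $P$. Since $\sigma_1\le(w_1,w_1)$, we obtain

$$\sum_s\Theta(\sigma'_s)\ \ge\ \sum_s\Theta(\sigma_s)+P(w_1,w_1)-M(\sigma_1)\ \ge\ \sum_s\Theta(\sigma_s)+12 .$$

This proves (3).

Now consider the whole tree. For a nonempty $s$-cut $C$, let $X$ be the set of nodes whose balls contain an edge of $C$. Every other ball lies in one component of $T-C$, and adjacent nodes have intersecting balls. The root and all tips hold nodes of radius $0$. Therefore $c(H-X)\ge q(C)+1\ge2$, and toughness gives $3|X|\ge5q(C)$.

So $a_s\le0$ for all $s$, and the right side of (3) is at most zero by Lemma 2(ii). This contradicts $|E(T)|>\sum_v\rho_v$. Hence $\mathbf P(2,0)$ has a solution, and multiplying it by $r/2$ gives a solution of $FULR(r)$ of cost $nr/2$. ∎

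### 4.2 Integral capacities

The construction has three steps. Toughness above $2$ yields a fractional solution with a surplus on every nontrivial cut. We round it while keeping about half of that surplus. We then correct the degrees by adding capacity.

**Lemma 3** *Let $H$ be $\tau$-tough with $\tau\ge2$. If*

$$1-\frac2\tau\ \ge\ \frac{8\Delta}{k-\Delta},\tag{4}$$

*then $\mathbf P(k,\Delta)$ has a solution.*

**Proof**
Suppose not. Take the tree of Lemma 1 and root it at a leaf, which holds a node $v_0$ of radius $0$. Write $\varepsilon=1-2/\tau$. The *level* of a tree edge is the depth of its lower end. The *gap* of $uv\in E(H)$ consists of the edges on the path from $p_u$ to $p_v$ that lie in neither of the two balls. It has at most $z_{uv}$ edges.

Fix a level with $j\ge1$ edges. Deleting them leaves an upper component and $j$ lower components. Let $X$ be the set of nodes whose balls contain an edge of this level. Let $\gamma_e$ be the number of edges of this level in the gap of $e$. We show that

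$$|X|+\sum_e\gamma_e\ \ge\ (2+\varepsilon/2)\,j .\tag{5}$$

Choose a node of radius $0$ in each lower component. Let $D$ be the set of these $j$ nodes, and let $Q=H[D]$ have $m$ edges and $c$ components. Let $F$ be the set of edges of $H-X$ that join nodes placed in different tree components and are not in $Q$. Edges of $F$ have $\gamma_e\ge1$, and edges of $Q$ have $\gamma_e=2$. With $\xi=|X|+|F|$, the left side of (5) is therefore at least $\xi+2m$.

There are at least $2\tau$ internally disjoint paths in $H$ from $v_0$ to any fixed node of $D$. Each uses a node of $X$ or an edge of $F$. Hence $\xi\ge2\tau$.

Form $Y$ by adding to $X$ one end, outside $D$, of each edge of $F$. Then $|Y|\le\xi$, and the only edges of $H-Y$ between different tree components are those of $Q$. So $c(H-Y)\ge c$, and

$$\xi\ge\tau c.\tag{6}$$

This follows from toughness if $c\ge2$, and from $\xi\ge2\tau$ if $c=1$.

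Let $\nu=m-j+c$. Deleting at most $\nu$ nodes turns $Q$ into a forest, so $Q$ has a nonempty independent set $I$ with $|I|\ge(j-\nu)/2$. Deleting $Y\cup(D\setminus I)$ puts the nodes of $I$ in distinct components. As for (6), we get $\xi+j-|I|\ge2|I|$. Consequently,

$$j\le2\xi+3\nu.\tag{7}$$

Inequalities (6) and (7) give

$$\xi+2m-2j=\xi-2c+2\nu\ \ge\ \varepsilon\xi+2\nu\ \ge\ \frac\varepsilon2(2\xi+3\nu)\ \ge\ \frac\varepsilon2\,j,$$

which proves (5).

A ball of radius $\rho$ contains edges of at most $2\rho$ levels. Summing (5) over all levels,

$$2\sum_v\rho_v+\sum_ez_e\ \ge\ (2+\varepsilon/2)\,|E(T)|.$$

Multiply by $(k-\Delta)/2$. By (4), $(k-\Delta)(1+\varepsilon/4)\ge k+\Delta$, so we contradict Lemma 1(iii). ∎

The next lemma uses iterative relaxation. Its counting step comes from Jain [8], in the form used in [7, 9]. We do not uncross tight sets. Once a cut becomes tight, we record it and abandon every constraint that crosses it. Lemma 5 will show that the abandoned cuts stay large.

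**Lemma 4** *Let $n\ge6$, let $x$ solve $\mathbf P(k,\Delta)$, and put $K=k+\Delta$. There are an integer vector $y$ with $\lfloor x\rfloor\le y\le\lceil x\rceil$ and a cross-free family $\mathcal L$, closed under complements and with all members of size at least $3$, such that:*

*(i) $|y(\delta(v))-k|\le2$ for every node $v$;*

*(ii) $|y(\delta(S))-K|\le2$ for every $S\in\mathcal L$;*

*(iii) $y(\delta(S))\ge K$ if $3\le|S|\le n-3$, $S\notin\mathcal L$, and $S$ crosses no member of $\mathcal L$.*

**Proof**
Start with $\mathcal L=\emptyset$, and declare all singleton cuts *active*. The current polytope is defined by:

- the bounds $\lfloor x\rfloor\le y\le\lceil x\rceil$ and the values of the coordinates fixed so far;
- an equation for each active cut, with value $k$ for a singleton and $K$ otherwise;
- the inequalities (iii) for the current $\mathcal L$.

It initially contains $x$. Take an extreme point $y$, and fix its integer coordinates permanently. Let $F$ be the set of fractional edges. Stop if $F$ is empty. Otherwise apply one of the following rules and repeat.

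1. If an inequality (iii) is tight, add its set and the complement to $\mathcal L$, and make this cut active.
2. If an active cut contains at most three edges of $F$, deactivate it. The family $\mathcal L$ is unchanged.

Both rules keep the current point feasible. A cross-free family has $O(n)$ members, so the rules apply $O(n)$ times.

Suppose that $F\neq\emptyset$ and neither rule applies. Since $y$ is extreme, there are $|F|$ active cuts that are linearly independent on $F$. Their sides avoiding a fixed node form a laminar family. Assign each end of an edge of $F$ to the smallest of these sets containing it, if there is one.

A minimal set receives at least four ends. A set with exactly one child receives at least two. Indeed, with no end its cut would agree with the child's on $F$, and with one end the two integer cut values would differ by a non-integer. If there are $p$ minimal sets, at most $p-1$ sets have several children. The number of ends is thus at least $4p+2(|F|-2p+1)>2|F|$, a contradiction.

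So the process ends with an integer vector, which satisfies (iii). After a cut is deactivated, at most three of its coordinates change, each by less than $1$. Its initial and final values are integers, so they differ by at most $2$. This gives (i) and (ii). ∎

**Lemma 5** *If $\Delta\ge4$ is even, the vector $y$ of Lemma 4 satisfies $y(\delta(U))\ge k+\Delta/2-17$ for every nontrivial set $U$.*

**Proof**
Write $d(S)=y(\delta(S))$. The constraints of $\mathbf P(k,\Delta)$ for pairs give $2x_e\le k-\Delta$, and so

$$2y_e\le k-\Delta+1.\tag{8}$$

Together with Lemma 4, this shows that

$$d(S)\ge K-5\tag{9}$$

whenever $S$ is a pair, the complement of a pair, or a nontrivial set crossing no member of $\mathcal L$.

Say that $U$ *splits* $S$ if $S\cap U$ and $S\setminus U$ are both nonempty. Let $i_U(S)$ be the capacity between these two parts, so that

$$2\,i_U(S)=d(S\cap U)+d(S\setminus U)-d(S).$$

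Let $S$ be a minimal member of $\mathcal L$ split by $U$. Every member of $\mathcal L$, or its complement, is contained in $S$ or disjoint from $S$. By minimality, neither part of $S$ crosses a member. At least one part has two or more nodes. Lemma 4 and (9) now give

$$2\,i_U(S)\ge k-9,\tag{10}$$

$$2\,i_U(S)\ge K-12\quad\text{if both parts have at least two nodes.}\tag{11}$$

Every split member contains a minimal one, so (10) holds for all split members.

Since $\Delta$ is even, it suffices to prove that $2d(U)\ge2k+\Delta-35$. By (9), we may assume that $3\le|U|\le n-3$ and that $U$ crosses a member of $\mathcal L$. Let $S$ be a minimal split member inside that member. Then $N\setminus S$ is split too.

If both parts of $S$ have at least two nodes, (10) and (11) give $2d(U)\ge2k+\Delta-21$. Otherwise, complementing $U$ if necessary, we have $S\cap U=\{v\}$. The set $U'=U\setminus\{v\}$ is nontrivial. The inequality $d(U)+d(S)\ge d(U\setminus S)+d(S\setminus U)$ gives

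$$d(U)\ge d(U')-7.\tag{12}$$

If $U'$ crosses no member, then $d(U)\ge K-12$ and we are done.

So let $U'$ cross $A\in\mathcal L$. Since $U'$ misses $S$, neither side of $A$ lies inside $S$, and we may choose the side with $S\subset A$. Both $U$ and $U'$ split $N\setminus A$. Let $S'\subseteq A$ be a minimal member split by $U'$. Then $S'$ is disjoint from $S$ or contains $S$. There are three cases.

- *$S'$ is disjoint from $S$.* Then $U$ splits the three disjoint members $S$, $S'$ and $N\setminus A$. Hence $2d(U)\ge3(k-9)\ge2k+\Delta-27$.

- *$S\subset S'$ and $|S'\cap U'|\ge2$.* The other part of $S'$ contains $S$. Apply (11) to $S'$ and (10) to $N\setminus A$, both for $U'$. This gives $2d(U')\ge2k+\Delta-21$, and (12) gives $2d(U)\ge2k+\Delta-35$.

- *$S\subset S'$ and $S'\cap U'=\{v'\}$.* The cut $\delta(U)$ contains three disjoint sets of edges: those from $v$ to $S\setminus\{v\}$, those from $v'$ to $S'\setminus\{v,v'\}$, and its edges inside $N\setminus A$. By (8) and (10), with $y_{vv'}=0$ if $vv'\notin E(H)$,
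$$2d(U)\ \ge\ 3(k-9)-2y_{vv'}\ \ge\ 2k+\Delta-28 .$$

In every case the required bound holds. ∎

To correct the degrees we use Tutte's theorem on perfect $b$-matchings (see [12, Chapter 31]). Let $b$ be a nonnegative integer vector on $N$. There is a nonnegative integer vector on $E(H)$ with degrees $b$ if and only if, for every $X\subseteq N$,

$$b(X)\ \ge\ b(I_X)+o_X.\tag{13}$$

Here $I_X$ is the set of isolated nodes of $H-X$, and $o_X$ counts the other components on which $b$ has odd sum.

**Theorem 2** *Let $r=\min_vR_v$ and $s=\max_vR_v-r$, and suppose that $r>37s+420$. If $H$ is $\tau$-tough with*

$$\tau\ \ge\ 2+\frac{64s+736}{r-37s-420},$$

*then line restoration with unit costs and integer capacities has optimal cost $\left\lceil\frac12\sum_vR_v\right\rceil$. An optimal solution can be found in polynomial time.*

**Proof**
Put $k=r-s-6$ and $\Delta=4s+46$. The hypotheses say that $k>9\Delta$ and $\tau\ge2+16\Delta/(k-9\Delta)$, which is (4). Lemmas 3, 4 and 5 give an integer vector $y$ on $H$ whose degrees lie in $[k-2,k+2]$ and whose nontrivial cuts are at least

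$$k+\Delta/2-17=r+s=\max_vR_v .$$

Let $b_v=R_v-y(\delta(v))$, so that $s+4\le b_v\le2s+8$. If $\sum_vR_v$ is odd, increase one $b_v$ by $1$. Then $b(N)$ is even.

We check (13). If $c=c(H-X)\ge2$, then $|X|\ge2c+1$ because $\tau>2$. Hence $b(X)\ge(2s+8)c+1$, which bounds the right side of (13). If $H-X$ is a single node, then $b(X)\ge(n-1)(s+4)\ge2s+9$. In all other cases the right side is at most $1$, and it is zero when $X=\emptyset$.

Add a perfect $b$-matching to $y$. The result has cost $\lceil\frac12\sum_vR_v\rceil$ and vanishes on $\Gamma$. Each node $v$ has degree at least $R_v$, and each nontrivial cut is at least the largest demand. So (1) holds, and the solution is optimal.

For the running time, we solve $\mathbf P(k,\Delta)$, compute $O(n)$ extreme points in Lemma 4, and find one perfect $b$-matching. The last task is polynomial [12]. For the others, polynomial separation suffices [10].

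The constraints of $\mathbf P(k,\Delta)$ are separated by fixing two nodes on each side and computing a minimum cut. For Lemma 4(iii), represent $\mathcal L$ and the singletons by a tree. A set crossing no member is a union of some of the parts obtained by deleting one tree vertex. It is subject to (iii) exactly when each side has at least two parts and at least three nodes. These conditions can be enforced by fixing at most three parts on each side, so polynomially many minimum cuts suffice. ∎

Taking $s=0$ and using Proposition 2, we obtain the threshold.

**Corollary 1** *Let $r>420$. Every non-complete graph of toughness at least $2+736/(r-420)$ has an $r$-tour. If in addition $4\nmid r$, then*

$$2+\frac1{2r}\ \le\ t(r)\ \le\ 2+\frac{736}{r-420}.$$

*In particular, $\limsup_{r\to\infty}t(r)=2$, whereas $t_F\le5/3$.*

## 5 Conclusion

We have studied when line restoration on a complete graph with unit costs attains the Gomory–Hu bound. For uniform requirements and integer capacities, any toughness $2+\varepsilon$ of the unprotected graph suffices once $r\ge420+736/\varepsilon$, while toughness $2$ fails for every $r\ge2$ not divisible by $4$. For fractional capacities the threshold is strictly smaller.

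Three questions remain. We have not determined $t_F$ within $[13/8,5/3]$. For multiples of $4$, we do not know whether $t(r)$ can fall below $2$. Finally, Theorem 2 gives nothing for $r\le420$, and its constants have not been optimized.

## References

[1] Bauer, D., H.J. Broersma, H.J. Veldman. 2000. Not Every 2-Tough Graph Is Hamiltonian. *Discrete Appl. Math. 99*, 317-321.

[2] Chvátal, V. 1973. Tough Graphs and Hamiltonian Circuits. *Discrete Math. 5*, 215-228.

[3] Edmonds, J., R. Giles. 1977. A Min-Max Relation for Submodular Functions on Graphs. *Ann. Discrete Math. 1*, 185-204.

[4] Gendreau, M., M. Labbé, C. Wynants. 2000. Network Synthesis with Non-Simultaneous Single Commodity Flow Requirements. Publication CRT-2000-21, *Centre de recherche sur les transports, Montréal*.

[5] Gomory, R.E., T.C. Hu. 1961. Multi-Terminal Network Flows. *J. Soc. Indust. Appl. Math. 9*, 551-570.

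[6] Hasanvand, M. 2018. Factors and Connected Factors in Tough Graphs with High Isolated Toughness. arXiv:1812.11640.

[7] Hershkowitz, D.E., N. Klein, R. Zenklusen. 2024. Ghost Value Augmentation for k-Edge-Connectivity. Proc. *ACM Symposium on Theory of Computing*.

[8] Jain, K. 2001. A Factor 2 Approximation Algorithm for the Generalized Steiner Network Problem. *Combinatorica 21*, 39-60.

[9] Kumar, N., C. Swamy. 2025. Almost Tight Additive Guarantees for k-Edge-Connectivity. arXiv:2506.20906.

[10] Grötschel, M., L. Lovász, A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

[11] Scheinerman, E.R., D.H. Ullman. 1997. *Fractional Graph Theory*. Wiley.

[12] Schrijver, A. 2003. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer.

[13] Sridhar, S., R. Chandrasekaran. 1992. Integer Solution to Synthesis of Communication Networks. *Math. Oper. Res. 17*, 581-585.

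[14] Wang, Z. 2026. Toughness Bounds for Fractional Hamiltonicity and Resistance Positivity. arXiv:2609.03412.

[15] A Proof of Chvátal's Toughness Conjecture and Cycles of Consecutive Lengths. 2026. arXiv:2612.22466.

[16] Hamiltonicity of 2-Tough Chordal Graphs. 2026. arXiv:2612.16583.
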